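\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{times}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\mcl}{\mathcal}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{Robust Learning of GMMs with Few Components\\ in Any Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many components does an efficient algorithm need in order to fit data that is well explained by $k$ Gaussians? On the line, Liu, Li and Moitra showed that $\wt O(k)$ suffice, so that the accuracy $\eps$ affects the count only through logarithms. To our knowledge, no bound of this type was known for general mixtures even in the plane. We prove one in every fixed dimension $d$. Given $\wt O(k^d/\eps^2)$ samples from an arbitrary distribution, our algorithm runs in $\poly(k/\eps)$ time and outputs a mixture of $\wt O(k^d)$ Gaussians. Its total variation error is $O(\OPT)+\eps$, where $\OPT$ is the error of the best mixture of $k$ Gaussians with unrestricted weights, means and covariances. Against mixtures whose components each have bounded eccentricity, such as spherical Gaussians with arbitrary variances, it needs only $\wt O(k)$ components and $\wt O(k/\eps^2)$ samples. These last two bounds are optimal up to logarithmic factors. The algorithm uses iterative reweighting to learn a partition of space on whose cells the mixture is well-conditioned.
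\end{abstract}

\section{Introduction}

A fitted Gaussian mixture model (GMM) is read in two ways. It is an estimate of a density, and its number of components is an estimate of how complicated the population is. The second reading is the basis of \emph{model selection}. It makes sense only if the number of components reflects the data and not the accuracy that we happened to request. If halving the target error multiplies the number of components by a constant, then the count tells us little.

Liu, Li and Moitra \cite{LLM} addressed this problem on the real line. Suppose a univariate distribution is $\eps$-close in total variation to a mixture of $k$ Gaussians (a $k$-GMM). Their algorithm takes $\wt O(k/\eps^2)$ samples and $\poly(k/\eps)$ time, and finds a mixture of $\wt O(k)$ Gaussians with error $\wt O(\eps)$. It relies on the order of the line twice. It starts from a learner for piecewise polynomials on intervals, and it assembles local fits with a left-to-right dynamic program.

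Most data has more than one coordinate, and already in the plane the geometry is quite different. Components can be long and thin, point in unrelated directions, and cross one another. The multivariate algorithms that we know of have at least one of the following drawbacks. $(1)$ They take time exponential in $k$ \cite{MV,AJOS,ABHLMP}. $(2)$ They need separated components, or covariances of comparable size \cite{Das,DK}. $(3)$ They return a histogram or another object that is not a GMM \cite{DLS}. $(4)$ They return a GMM whose size is polynomial in $1/\eps$ \cite{LB,BSZ}. This leaves a basic question. Is there a polynomial-time algorithm for multivariate GMMs, even in fixed dimension, whose number of components is governed by $k$ alone, up to logarithms? We show that there is, and that it tolerates arbitrary misspecification.

\subsection{Learning and model selection with arbitrary covariances}

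Throughout, the dimension $d$ is fixed and all Gaussians are nondegenerate. Constants and degrees of polynomials may depend on $d$, and $\wt O$ hides a power of $\log(2k/\eps)$ that depends on $d$. Running times count operations on real numbers (see Section~\ref{sec:implementation}). For a distribution $f$ on $\R^d$, let $\OPT_k(f)$ be the infimum of $d_{\TV}(f,\mcl M)$ over all $k$-GMMs $\mcl M$.

\begin{theorem}\label{thm:main}
Fix $d\ge1$. There is an algorithm that takes $k\geq 1$, $\eps\in(0,1/2)$ and $\wt O(k^d/\eps^2)$ independent samples from an arbitrary distribution $f$ on $\R^d$. It runs in $\poly(k/\eps)$ time and outputs a mixture $\wt{\mcl M}$ of $\wt O(k^d)$ Gaussians such that, with probability at least $0.9$,
\[
d_{\TV}(\wt{\mcl M},f)\le 46\,\OPT_k(f)+\eps\,.
\]
\end{theorem}

There is no assumption on separation, weights, scales or condition numbers, and the algorithm does not need to know $\OPT_k(f)$. The output has nonnegative weights. The case $d=1$ recovers the main GMM theorem of \cite{LLM}, with a constant factor on the misspecification in place of a polylogarithmic one. As in that paper, learning gives approximate model selection.

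\begin{theorem}\label{thm:selection}
Fix $d\ge1$, and let $k'=\wt O(k^d)$ be the bound on the number of components in Theorem~\ref{thm:main}. Suppose that we can sample from $f$ and evaluate its density. Then in $\poly(k/\eps)$ time we can distinguish the case $\OPT_k(f)\le\eps$ from the case $\OPT_{k'}(f)>50\eps$, with probability at least $0.8$.
\end{theorem}

\subsection{Nearly-proper learning with bounded eccentricity}

The \emph{eccentricity} of a Gaussian is the ratio of its longest principal axis to its shortest. It is a property of a single component, and does not restrict how the sizes of different components compare. Let $\OPT_{k,\kappa}(f)$ be the infimum of $d_{\TV}(f,\mcl M)$ over $k$-GMMs whose components all have eccentricity at most $\kappa$. For this class the exponent $d$ drops to $1$.

\begin{theorem}\label{thm:round}
Fix $d\ge1$. There is an algorithm that takes $k,\kappa\ge1$, $\eps\in(0,1/2)$ and $\wt O(\kappa^dk/\eps^2)$ independent samples from an arbitrary distribution $f$ on $\R^d$. It runs in $\poly(\kappa k/\eps)$ time and outputs a mixture $\wt{\mcl M}$ of $\wt O(\kappa^dk)$ Gaussians such that, with probability at least $0.9$,
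\[
d_{\TV}(\wt{\mcl M},f)\le 46\,\OPT_{k,\kappa}(f)+\eps\,.
\]
Here $\wt O$ also hides powers of $\log 2\kappa$. The output components may have eccentricity larger than $\kappa$.
\end{theorem}

Learning a mixture of $k$ spherical Gaussians requires $\Omega(k/\eps^2)$ samples \cite{AJOS}, and a well-separated mixture with equal weights requires $\Omega(k)$ components. So for constant $\kappa$, Theorem~\ref{thm:round} is nearly optimal in both respects.

We do not know whether the exponent $d$ in Theorem~\ref{thm:main} is optimal. It is the natural limit of our method, which spends components on every cell of a partition: $k$ thin Gaussians can cross in $\Omega(k^d)$ places. This is not a lower bound for other algorithms. We also do not address the conjecture of \cite{LLM} that learning with exactly $k$ components is hard.

\subsection{Related work}

\paragraph{Learning Mixtures of Gaussians}
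The closest work is \cite{LLM}. From it we take the plan of localizing to well-conditioned pieces and sparsifying each piece by Carath\'eodory's theorem. We also use its approximation of an interval by Gaussians. Ashtiani et al.\ \cite{ABHLMP} showed that $\wt O(kd^2/\eps^2)$ samples suffice for robust learning of general GMMs, in time exponential in $k$. Our list of candidate coordinate systems follows their idea of encoding a Gaussian by a few samples and a few bits. Bhaskara, Suresh and Zadimoghaddam \cite{BSZ} learn axis-aligned mixtures in polynomial time for fixed $d$, using $O(k/\eps^3)$ components.

Among recent papers, He and Cheng \cite{HC} give a proper estimator for location mixtures that takes polynomial time for fixed $k$. Do and Dao \cite{DD} study polynomial-time density estimation for location mixtures. Compton and Li \cite{CL} give fast improper estimators in Hellinger distance on the line. Much of the work on multivariate GMMs allows $d$ to grow, which we do not.

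\paragraph{Adaptive Partitions and Iterative Reweighting}
Piecewise polynomial estimators on the line are analyzed through the discrepancy on unions of a few intervals \cite{DL,CDSS}. Diakonikolas, Li and Schmidt \cite{DLS} developed this approach for multidimensional histograms. Our test statistic is a fractional relative of these discrepancies.

Iterative reweighting was developed by Littlestone \cite{Lit}, Welzl \cite{Wel} and Clarkson \cite{Cla}, and was applied to geometric set cover by Br\"onnimann and Goodrich \cite{BG}. Our potential argument is theirs. What we add is a way to turn the error of a noisy density estimate into a light set of hyperplanes that is likely to contain a correct one.

\section{Technical overview}\label{sec:overview}

We describe the proof of Theorem~\ref{thm:main}. The proof of Theorem~\ref{thm:round} is the same, with dyadic cubes in place of halfspaces.

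\subsection{Well-conditioned case}

In several dimensions, we need a notion of conditioning that is affine invariant and relative to a region.

\begin{definition}
A function is \emph{$a$-flat} on a set $C\subset\R^d$ if it is a finite nonnegative combination of functions $e^q$, where each $q$ is a concave polynomial of degree at most two with $\sup_Cq-\inf_Cq\le a$.
\end{definition}

A function that is $O(1)$-flat on a convex polytope is close to a polynomial of degree $O(\log1/\eps)$. It is therefore essentially determined by its masses on polylogarithmically many small tiles inside the polytope, however many facets the polytope has. A linear program fits these masses with polylogarithmically many terms. On each simplex of a triangulation, the fit can then be converted into a short nonnegative sum of Gaussians.

\subsection{Localization}

A single Gaussian becomes flat or negligible on every cell once we slice along $\wt O(1)$ hyperplanes adapted to its covariance. So there are $K=\wt O(k)$ hyperplanes that make the whole mixture essentially flat on each of $O(K^d)$ cells. From a few samples we can write down polynomially many candidate hyperplanes that contain such a set. The difficulty is choosing among them. Exhaustive search is exponential in $k$. A greedy choice need not make progress, since a cell may fit badly until several hyperplanes have been added.

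We keep a weight on each candidate. In each round we choose $\wt O(K)$ hyperplanes so that, for any two tiles in the same cell, the candidates that split the pair have very little weight. We then fit a flat function on every cell and look for tiles where the fit is wrong.

Consider such a tile together with the tiles that were used to fit its cell. If no correct hyperplane splits this set, then the error can be charged to noise. So when the total error is well above the noise level, a tile drawn in proportion to its error is likely to expose a correct hyperplane. We do not learn which one, but the candidates that could be responsible have at most a $1/(8K)$ fraction of the weight, and we promote all of them. The correct hyperplanes gain weight faster than the total does, so this can happen only $\wt O(K)$ times.

\subsection{Working from few samples}

There are far more possible tiles than samples, so we cannot estimate all of their masses to small total error. We measure the error only on fractional packings of $\wt O(k^d)$ tiles. The worst such packing is found by linear programming, and the empirical distribution is accurate on all such packings at once. The test is also strong enough. Our cells and the correct hyperplanes together form an arrangement of $\wt O(k)$ hyperplanes, and the tiles of that arrangement witness the $L^1$ error.

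\subsection{Hypothesis testing for model selection}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
Compute $\wt{\mcl M}$ using Theorem~\ref{thm:main}. We have $d_{\TV}(f,\wt{\mcl M})=\mathbb E_{x\sim f}\max(0,1-\wt{\mcl M}(x)/f(x))$, so $O(1/\eps^2)$ new samples estimate this distance within $\eps$ with probability $0.9$. Report the first case if the estimate is at most $48\eps$. In the first case the distance is at most $47\eps$ with probability $0.9$. In the second case it always exceeds $50\eps$.
\end{proof}

\subsection{Paper organization}

Section~\ref{sec:local} treats the well-conditioned case, and Section~\ref{sec:gaussians} converts its output into Gaussians. Section~\ref{sec:cuts} constructs the candidates and the partitions. Section~\ref{sec:full} gives the full algorithm and proves Theorems~\ref{thm:main} and~\ref{thm:round}.

We identify a density with its measure and write $\norm{\cdot}_1$ for the total variation norm of a signed measure. For distributions, $\norm{f-g}_1=2d_{\TV}(f,g)$. A \emph{polytope} is always compact, convex and full-dimensional, and $C^\circ$ is the interior of $C$. We assume that $\eps$ is below a small constant depending on $d$. We prove the theorems with additive error $O(\eps)$, which suffices after rescaling $\eps$.

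\appendix

\section{Well-Conditioned Case: Fitting One Polytope}\label{sec:local}

Let $\Sigma=\conv(0,e_1,\dots,e_d)$ be the standard simplex. An ordered, affinely independent $(d+1)$-tuple of points determines affine coordinates in which it is the vertex list of $\Sigma$. Let $N$ be a multiple of $d$, to be chosen in Lemma~\ref{lem:norming}, and put $J=(2N)^d$.

\begin{definition}[Tiles]
The \emph{tiles} of a tuple are the $J$ open cubes of the grid with spacing $1/N$ in $[-1,1]^d$, taken in the coordinates of that tuple.

For a polytope $C$, fix a tuple of vertices that spans a simplex of maximum volume. Its coordinates are the \emph{normal coordinates} of $C$. Let $\mcl Q(C)$ be the set of its tiles that are contained in $C$, and let $\core(C)$ be their union. For a signed measure $\nu$, put
\[
\norm{\nu}_C=\sum_{Q\in\mcl Q(C)}|\nu(Q)|\,.
\]
\end{definition}

In normal coordinates we have $\Sigma\subset C\subset[-1,1]^d$, since a vertex with $|x_j|>1$ could replace $e_j$ and increase the volume. In particular, the convex hull of $\core(C)$ contains $(0,1/d)^d$. By equivalence of norms on quadratics modulo constants, there is a constant $b=b(d)\geq 1$ with the following property: a quadratic that varies by at most $1$ on $(0,1/d)^d$ varies by at most $b$ on $[-1,1]^d$.

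\begin{fact}[Markov's inequality for convex bodies \cite{Wil}]\label{fact:markov}
If a convex body $C$ has minimum width $w$ and $p$ is a real polynomial of degree at most $D$, then $\max_C|\nabla p|\le(4D^2/w)\max_C|p|$.
\end{fact}

We first show that the tiles of $C$ detect the $L^1$ distance between flat functions.

\begin{lemma}\label{lem:norming}
There is a choice of $N=O(\log^{2d+2}(1/\eps))$ such that, for every polytope $C$ and all $g,h$ that are $(b+1)$-flat on $C$,
\[
\int_C|g-h|\le2\norm{g-h}_C+\eps\int_C(g+h)\,.
\]
In particular, $\int_Cg\le3\norm g_C$.
\end{lemma}

\begin{proof}
Work in normal coordinates. Truncating the exponential series gives polynomials $\wt g,\wt h$ of degree $D=O(\log1/\eps)$ with $|g-\wt g|\le\eps g/3$ and $|h-\wt h|\le\eps h/3$ on $C$. By the triangle inequality, it is enough to show that $\int_C|p|\le2\norm p_C$ for $p=\wt g-\wt h$.

Let $A=\max_C|p|$. Since $C\supset\Sigma$, Fact~\ref{fact:markov} gives $|\nabla p|=O(D^2A)$ on $C$. Thus $|p|\ge A/2$ on a copy of $C$ shrunk by a factor $\Omega(D^{-2})$ about a maximizer, and
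\[
\int_C|p|=\Omega(AD^{-2d})\,.
\]
Apart from a null set, every point of $C\setminus\core(C)$ is within $\sqrt d/N$ of the boundary of $C$. These points have volume $O(1/N)$, because $C$ is a convex subset of $[-1,1]^d$. On each tile in $\mcl Q(C)$, the polynomial $p$ varies by $O(D^2A/N)$. Therefore
\[
\int_C|p|\le\norm p_C+O(D^2A/N)\,.
\]
If $N$ is a large enough multiple of $D^{2d+2}$, the last term is at most $\frac12\int_C|p|$. This proves the first inequality. Taking $h=0$ gives the second.
\end{proof}

The next lemma is our local learner. Its hypothesis concerns only the core, while its conclusion holds on all of $C$.

\begin{lemma}\label{lem:fit}
Given a polytope $C$ and an empirical measure $\mu$, we can compute in polynomial time a function $h_C$ with the following properties.
\begin{enumerate}
\item It is $(b+1)$-flat on $C$, has at most $J$ terms, and satisfies $\int_Ch_C\le6\mu(C^\circ)$.
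\item For every $g$ that is $1$-flat on the convex hull of $\core(C)$,
\[
\int_C|h_C-g|\le4\norm{g-\mu}_C+O(\eps)\big(\mu(C^\circ)+\norm g_C\big)\,.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Work in normal coordinates. Consider the concave quadratics $q$ with $q(0)=0$ that vary by at most $b$ on $[-1,1]^d$. Their coefficients are bounded. Round the coefficients to a grid, and subtract a small multiple of $|x|^2$ to retain concavity. This gives a set $\mcl N$ of $\poly(1/\eps)$ concave quadratics, each varying by at most $b+1$, that approximates every such $q$ within $\eps/2$ on $[-1,1]^d$.

Let $h_C$ minimize $\norm{h-\mu}_C$ over nonnegative combinations $h$ of $\{e^q:q\in\mcl N\}$. This is a linear program. The objective depends only on the at most $J$ tile masses of $h$, so by Carath\'eodory's theorem for cones we can take $h_C$ to have at most $J$ terms. Comparison with $h=0$ gives $\norm{h_C}_C\le2\mu(C^\circ)$. The first property now follows from Lemma~\ref{lem:norming}.

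Let $g$ be as in the second property. By the choice of $b$, it is $b$-flat on $[-1,1]^d$, so some feasible $h$ satisfies $|h-g|\le\eps g$ there. Hence $\norm{h_C-\mu}_C\le\norm{g-\mu}_C+\eps\norm g_C$, and
\[
\norm{h_C-g}_C\le2\norm{g-\mu}_C+\eps\norm g_C\,.
\]
Apply Lemma~\ref{lem:norming}, using $\int_Ch_C\le6\mu(C^\circ)$ and $\int_Cg\le3\norm g_C$.
\end{proof}

\section{Approximating Flat Pieces Using Gaussians}\label{sec:gaussians}

We use the following theorem of Liu, Li and Moitra, translated to the interval $[0,1]$.

\begin{theorem}[{\cite[Theorem B.3]{LLM}}]\label{thm:interval}
For $0<\eps<0.1$ there is an explicit function
\[
F(t)=\sum_{i=1}^{O(\log^2(1/\eps))}a_i\,e^{-(t-t_i)^2/(2\sigma_i^2)}\,,\qquad0\le a_i\le1\,,
\]
such that $0\le F\le1+\eps$ on $\R$ and $|F-1|\le\eps$ on $[0,1]$. Moreover, for each $i$, the interval with center $t_i$ and radius $10\sigma_i\sqrt{\log1/\eps}$ is contained in $[-\eps,1+\eps]$.
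\end{theorem}

\begin{lemma}\label{lem:simplex}
Let $T$ be a simplex and let $q$ be a concave quadratic that varies by at most $b+1$ on $T$. We can compute a nonnegative combination $g$ of $O(\log^{2d+2}(1/\eps))$ Gaussians with
\[
\norm{g-e^q1_T}_1\le O(\eps)\int_Te^q\,.
\]
\end{lemma}

\begin{proof}
By an affine change of variables and a rescaling, we may assume that $T=\Sigma$ and $q(0)=0$. Then $\int_Te^q=\Theta(1)$ and $|\nabla q(0)|=O(1)$. By concavity, $q(x)\le O(|x|)$ on all of $\R^d$. Put $x_0=1-x_1-\dots-x_d$ and
\[
g(x)=e^{q(x)}\prod_{j=0}^dF(x_j)\,.
\]
Each term in the expansion of $g$ is a nonnegative multiple of the exponential of a strictly concave quadratic. So $g$ has the required form.

On $T$ the product is $1+O(\eps)$. The points outside $T$ at which every $x_j$ lies in $[-\eps,1+\eps]$ have volume $O(\eps)$, and $g=O(1)$ there. If $t$ is at distance $s>0$ from $[-\eps,1+\eps]$, then the last property in Theorem~\ref{thm:interval}, which also implies $\sigma_i\le1$, bounds each term of $F(t)$ by $\eps^{50}e^{-s^2/2}$. So at all remaining points the product is $O(\eps)e^{-\Omega(|x|^2)}$, and its integral against $e^{O(|x|)}$ is $O(\eps)$.
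\end{proof}

\section{Localization: Cuts and Partitions}\label{sec:cuts}

We prove the two main theorems together. In the \emph{general case}, $\mcl M=w_1G_1+\dots+w_kG_k$ is any $k$-GMM and a \emph{cut} is an open halfspace. In the \emph{round case}, every $G_i$ has eccentricity at most $\kappa$, and a cut is a half-open dyadic subcube of a bounding cube $\Omega$. Put $\delta=\norm{f-\mcl M}_1$. We use the following parameters, where the constants in $K$ come from Lemma~\ref{lem:candidates}.
\[
\begin{array}{llll}
\text{general case:}& L=\log(2k/\eps), & K=O(kL), & s=d;\\[2pt]
\text{round case:}& L=\log(2\kappa k/\eps), & K=O(k(\kappa L)^d), & s=1.
\end{array}
\]

\subsection{Candidate Cuts}

\begin{definition}
A cut $R$ \emph{splits} a set $Z$ if $Z$ meets both $R$ and its complement. A set $S$ of cuts \emph{resolves} a function $g$ if the following holds for every bounded set $Z$ that no member of $S$ splits: on $Z$, the function $g$ agrees with a function that is $1$-flat on $\conv(Z)$.
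\end{definition}

\begin{lemma}\label{lem:candidates}
From $O((k/\eps)\log2k)$ samples we can compute, in polynomial time, a cube $\Omega$ and a family $\mcl R$ of $e^{O(L)}$ cuts such that the following holds with probability at least $0.95$. There are a set $S^*\subset\mcl R$ with $|S^*|\le K$ and a function $\mcl M^*$ supported in $\Omega$ such that
\[
0\le\mcl M^*\le\mcl M\,,\qquad\norm{f-\mcl M^*}_1\le\delta+3\eps\,,\qquad S^*\text{ resolves }\mcl M^*\,.
\]
\end{lemma}

\begin{proof}
\emph{Discarding invisible components.}
Let $\alpha=\eps/k$, and write $\wedge$ for the minimum of two measures. Call $i$ \emph{visible} if $\nu_i=f\wedge w_iG_i$ has mass at least $\alpha$. Let $\mcl M'$ be the sum of $w_iG_i$ over the visible $i$. Subadditivity of the minimum gives $\norm{f\wedge\mcl M}_1\le\norm{f\wedge\mcl M'}_1+\eps$. Hence
\[
\norm{f-\mcl M'}_1=1+\norm{\mcl M'}_1-2\norm{f\wedge\mcl M'}_1\le\delta+2\eps\,.
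\]

\emph{Finding coordinates.}
Fix a visible $i$, and let $W_i$ be an affine map that takes $G_i$ to $N(0,I)$. Choose $\rho=O(\sqrt L)$, with $\rho\geq 1$, so that $N(0,I)$ has mass at most $\alpha/4$ outside the ball of radius $\rho$. The points within distance $\alpha/4$ of a given hyperplane also have mass at most $\alpha/4$. Recall that $\nu_i\le G_i$ and $\nu_i\le f$. So, in the coordinates $W_i$, a sample from $f$ lands in the ball and at distance at least $\alpha/4$ from the hyperplane with probability at least $\alpha/2$.

Divide the samples into $d+1$ batches. From each batch in turn, select such a point, using a hyperplane through the points already selected. By a union bound, this succeeds for all visible $i$ with probability at least $0.95$. Let $\xi_i$ be the coordinate map of the resulting tuple. The affine map $W_i\circ\xi_i^{-1}$ has coefficients $O(\rho)$ and determinant at least $(\alpha/4)^d$ in absolute value. Its inverse therefore has coefficients bounded by $\poly(k/\eps)$.

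A \emph{frame} is a map $\Phi=A\circ\xi$, where $\xi$ is the coordinate map of any affinely independent tuple of samples, and $A$ is an invertible affine map whose coefficients are multiples of $1/P$ in $[-P,P]$. For a large enough $P=\poly(k/\eps)$, rounding $W_i\circ\xi_i^{-1}$ shows that each visible $i$ has a frame $\Phi_i$ with
\begin{equation}\label{eq:frame}
\Phi_i\circ W_i^{-1}(z)=z+Ez+v\,,\qquad\norm E_{\rm op}\le0.1\,,\quad|v|\le0.1\,.
\end{equation}
There are $\poly(k/\eps)$ frames, and we can list them.

\emph{Constructing the cuts.}
Let $\ell=\lceil2\rho\rceil$ and $B_\Phi=\Phi^{-1}([-\ell,\ell)^d)$. Let $\Omega$ be a cube that contains every $B_\Phi$ in its interior. By (\ref{eq:frame}), $G_i$ has mass at most $\alpha/4$ outside $B_{\Phi_i}$. Also, in the coordinates $\Phi_i$, the gradient of $\log G_i$ is $O(\ell)$ on $[-\ell-1,\ell+1]^d$. So there is an integer $u=O(\ell)$ such that $G_i$ is $1$-flat on every convex set that meets $B_{\Phi_i}$ and has diameter at most $\sqrt d/u$ in these coordinates.

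In the general case, the cuts of a frame $\Phi$ are the $O(L)$ halfspaces $\{x:\Phi(x)_j<a/u\}$, for $j\in[d]$ and integers $|a|\le\ell u$. Let $U_\Phi=B_\Phi$.

In the round case, keep only the frames whose linear part $\Phi'$ has condition number at most $2\kappa$. By (\ref{eq:frame}), these include every $\Phi_i$. Take the largest dyadic side length that is at most $1/(u\norm{\Phi'}_{\rm op})$. The cuts of $\Phi$ are the dyadic cubes of this size that meet $B_\Phi$, and $U_\Phi$ is their union. Since $B_\Phi$ has diameter $O(\ell\norm{(\Phi')^{-1}}_{\rm op})$, there are $O((\kappa\ell u)^d)=O((\kappa L)^d)$ such cubes.

In both cases, let $\mcl R$ consist of the cuts of all frames, and let $S^*$ consist of the cuts of the frames $\Phi_i$. Put
\[
\mcl M^*=\sum_{i\text{ visible}}w_iG_i1_{U_{\Phi_i}}\,.
\]
Then $\norm{\mcl M'-\mcl M^*}_1\le\eps$. Suppose that no member of $S^*$ splits $Z$. For each visible $i$, either $Z$ misses $U_{\Phi_i}$, or it lies in a single convex grid cell of $U_{\Phi_i}$, on which $G_i$ is $1$-flat. Thus $S^*$ resolves $\mcl M^*$.
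\end{proof}

By adding arbitrary cuts if necessary, we assume that $|\mcl R|\ge2$.

\subsection{Structural Properties}

Partitions into polytopes are understood up to boundaries.

\begin{lemma}\label{lem:partition}
We can compute a set $V$ of $\poly(|\mcl R|)$ points and, for any given $S\subset\mcl R$, a partition $\mcl P(S)$ of $\Omega$ into polytopes, all in polynomial time. They have the following properties whenever $S,S'\subset\mcl R$ have size at most $r$, where $r\geq 1$.
\begin{enumerate}
\item The cells of $\mcl P(S)$ have vertices in $V$, and no member of $S$ splits the interior of a cell.
\item The cells of $\mcl P(S)$ can be efficiently subdivided into $O(r^s)$ simplices in total.
\item $\mcl P(S)$ has a refinement into $O(r^s)$ polytopes with vertices in $V$, whose interiors are not split by any member of $S'$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the general case, let $\mcl P(S)$ consist of the cells inside $\Omega$ of the arrangement formed by the boundaries of the cuts in $S$ and the facets of $\Omega$. Let $V$ be the vertex set of $\mcl P(\mcl R)$. The first property is immediate, and for the third we take $\mcl P(S\cup S')$. For the second, use the barycentric subdivision, which has one simplex for each complete flag of faces. Such a flag is determined by an ordered list of $d$ hyperplanes together with a side of each. Hence there are $O(r^d)$ simplices.

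In the round case we use a compressed quadtree \cite{HP}. Let $\bar S$ be the closure of $S\cup\{\Omega\}$ under smallest common dyadic ancestors, which has $O(r)$ members. Let $\hat S$ consist of these cubes and their children. A cube in $\bar S$ is the union of its children. A cube $X\in\hat S\setminus\bar S$ properly contains at most one maximal member $Y$ of $\hat S$, because $\bar S$ is closed under common ancestors. Call $X\setminus Y$ a \emph{ring}, taking $Y=\emptyset$ if there is no such member.

The $O(r)$ rings partition $\Omega$, and no member of $S$ splits a ring. Divide each ring into at most $2d$ boxes along the facets of $Y$, and let $\mcl P(S)$ be the set of these boxes. Let $V$ be the product grid generated by the facets of the cubes in $\hat{\mcl R}$. This gives the first two properties. Since $\hat S$ grows with $S$, each ring of $S\cup S'$ lies inside a ring of $S$. So each box of $\mcl P(S\cup S')$ overlaps at most $2d$ boxes of $\mcl P(S)$. The common refinement of these two partitions gives the third property.
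\end{proof}

\section{Learning GMMs: Full Version}\label{sec:full}

Fix $\Omega,\mcl R,S^*,\mcl M^*$ and $V$ as above, and assume that the conclusion of Lemma~\ref{lem:candidates} holds. The algorithm knows $\Omega$, $\mcl R$ and $V$, but not $S^*$ or $\mcl M^*$. Let $\mcl G$ be the set of all tiles of all tuples from $V$. Then $|\mcl G|=e^{O(L)}$, and $\mcl Q(C)\subset\mcl G$ for every polytope $C$ with vertices in $V$. Set
\[
r=\big\lceil8KJ(2\ln|\mcl G|+1)\big\rceil=\wt O(K)\,.
\]
Choose $m=O(Jr^s)$ so that each partition in parts 1 and 3 of Lemma~\ref{lem:partition} has at most $m/J$ cells.

\subsection{The Test Statistic}

\begin{definition}[Packings]
A \emph{packing} is a nonnegative vector $(y_Q)_{Q\in\mcl G}$ with $\sum_Qy_Q\le m$ and $\sum_Qy_Q1_Q(x)\le1$ for all $x$. For a signed measure $\nu$, let
\[
\norm\nu_*=\max_{\text{packings }y}\ \sum_Qy_Q|\nu(Q)|\,.
\]
\end{definition}

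This is a seminorm, and $\norm\nu_*\le\norm\nu_1$. For any partition from part 1 or 3 of Lemma~\ref{lem:partition}, the tiles in the sets $\mcl Q(C)$ are disjoint and number at most $m$. Giving each of them weight one defines a packing.

\begin{claim}\label{claim:samples}
Let $\mu$ be the empirical measure of $n=O(mL/\eps^2)$ new samples, for a large enough constant. With probability at least $0.95$,
\begin{equation}\label{eq:noise}
\norm{\mu-\mcl M^*}_*\le\Delta\,,\qquad\text{where }\Delta=\delta+4\eps\,.
\end{equation}
\end{claim}

\begin{proof}
Let $t=\ln(40|\mcl G|)$. By Bernstein's inequality and a union bound, with probability at least $0.95$ every $Q\in\mcl G$ satisfies $|\mu(Q)-f(Q)|\le\sqrt{2f(Q)t/n}+t/n$. Every packing has $\sum_Qy_Qf(Q)\le1$, so $\sum_Qy_Q\sqrt{f(Q)}\le\sqrt m$ by Cauchy--Schwarz. For $n\ge8mt/\eps^2$ we obtain
\[
\norm{\mu-f}_*\le\sqrt{2mt/n}+mt/n\le\eps\,.
\]
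Finally, $\norm{f-\mcl M^*}_*\le\norm{f-\mcl M^*}_1\le\delta+3\eps$.
\end{proof}

From now on we assume (\ref{eq:noise}). The rest of the algorithm and its analysis are deterministic, so the same samples can be used in every round.

\subsection{The Algorithm}

Give every cut $R\in\mcl R$ weight $\omega_R=1$. We write $\omega(\mcl R)$ for the current total weight. Repeat the following steps for $\tau=\lceil4K\ln|\mcl R|\rceil$ rounds.

\begin{enumerate}
\item \textbf{Partition.} Call a pair $Q,Q'\in\mcl G$ \emph{heavy} if the cuts that split $Q\cup Q'$ have total weight at least $\omega(\mcl R)/(8KJ)$. Find a set $S$ of at most $r$ cuts such that, for every heavy pair, some member of $S$ splits $Q\cup Q'$.

\item \textbf{Fit.} Apply Lemma~\ref{lem:fit} to each $C\in\mcl P(S)$, and let $h=\sum_Ch_C1_C$.

\item \textbf{Test.} Call a tile of $\mcl G$ \emph{internal} if it is contained in a cell of $\mcl P(S)$. Among packings supported on internal tiles, find $y$ that maximizes
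\[
\mcl E=\sum_Qy_Q\,|h(Q)-\mu(Q)|\,.
\]
If $\mcl E=0$, stop and return $h$.

\item \textbf{Reweight.} For an internal tile $Q$ in the cell $C$, let $Z(Q)=Q\cup\core(C)$. Let $\pi$ be the distribution on internal tiles given by $\pi(Q)=y_Q|h(Q)-\mu(Q)|/\mcl E$. For each $R\in\mcl R$, set
\[
p_R=\Pr_{Q\sim\pi}\big[R\text{ splits }Z(Q)\big]\,,\qquad\omega_R\leftarrow(1+p_R)\,\omega_R\,.
\]
\end{enumerate}
At the end, return the function $h$ from the round in which $\mcl E$ was smallest.

The first step can be done greedily. By averaging with respect to $\omega$, some cut splits at least a $1/(8KJ)$ fraction of the heavy pairs that remain. There are at most $|\mcl G|^2$ pairs, so none remain after $r$ choices.

\subsection{Analysis}

We first show that a small value of the statistic certifies a small $L^1$ error.

\begin{lemma}\label{lem:certificate}
In every round, $\norm{h-\mcl M^*}_1\le2(\mcl E+\Delta)+7\eps$.
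\end{lemma}

\begin{proof}
Take the refinement of $\mcl P(S)$ from Lemma~\ref{lem:partition} with $S'=S^*$. On the interior of each of its cells $C'$, both $h$ and $\mcl M^*$ agree with functions that are $(b+1)$-flat on $C'$. Both vanish outside $\Omega$. Also $\int h\le6$ by Lemma~\ref{lem:fit}, and $\int\mcl M^*\le1$. Summing Lemma~\ref{lem:norming} over the cells gives
\[
\norm{h-\mcl M^*}_1\le2\sum_{C'}\norm{h-\mu}_{C'}+2\sum_{C'}\norm{\mu-\mcl M^*}_{C'}+7\eps\,.
\]
The tiles in the sets $\mcl Q(C')$ are internal and form a packing. So the first sum is at most $\mcl E$, and the second is at most $\Delta$.
\end{proof}

Next we show that when the statistic is large, the cuts in $S^*$ gain weight.

\begin{lemma}\label{lem:blame}
There is a constant $c=c(d)$ such that, in every round with $\mcl E>10\Delta+c\eps$, we have $\sum_{R\in S^*}p_R\ge1/2$.
\end{lemma}

\begin{proof}
Call an internal tile $Q$ \emph{clean} if no member of $S^*$ splits $Z(Q)$. Let $\mcl C$ be the set of cells that contain a clean tile. For $C\in\mcl C$, let $Z_C$ be the union of the sets $Z(Q)$ over the clean tiles $Q\subset C$. These sets all contain the nonempty set $\core(C)$, so no member of $S^*$ splits $Z_C$. Hence $\mcl M^*$ agrees on $Z_C$ with a single function $g_C$ that is $1$-flat on $\conv(Z_C)$.

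Since $g_C=\mcl M^*$ on $\core(C)$, Lemma~\ref{lem:fit} and (\ref{eq:noise}) give
\[
\sum_{C\in\mcl C}\int_C|h_C-g_C|
\le\sum_{C\in\mcl C}\Big(4\norm{\mcl M^*-\mu}_C+O(\eps)\big(\mu(C^\circ)+\mcl M^*(C)\big)\Big)
\le4\Delta+O(\eps)\,.
\]
For a clean tile $Q\subset C$ we also have $g_C=\mcl M^*$ on $Q$, and so
\[
|h(Q)-\mu(Q)|\le\int_Q|h_C-g_C|+|\mcl M^*(Q)-\mu(Q)|\,.
\]
Multiply by $y_Q$ and sum over the clean tiles. Because $\sum_Qy_Q1_Q\le1$, we get
\[
\sum_{Q\text{ clean}}y_Q|h(Q)-\mu(Q)|
\le\sum_{C\in\mcl C}\int_C|h_C-g_C|+\norm{\mcl M^*-\mu}_*
\le5\Delta+O(\eps)\,.
\]
For a large enough $c$ this is at most $\mcl E/2$. Thus with probability at least $1/2$ over $Q\sim\pi$, some member of $S^*$ splits $Z(Q)$. A union bound completes the proof.
\end{proof}

The total weight, on the other hand, grows slowly.

\begin{claim}\label{claim:light}
Each round multiplies $\omega(\mcl R)$ by at most $1+1/(8K)$.
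\end{claim}

\begin{proof}
Let $Q$ be an internal tile in the cell $C$. A cut that splits $Z(Q)$ must split $Q\cup Q'$ for some $Q'\in\mcl Q(C)$. Tiles are open, so each such union lies in $C^\circ$, which no member of $S$ splits. By the choice of $S$, none of these at most $J$ pairs is heavy. Hence the cuts that split $Z(Q)$ have total weight at most $\omega(\mcl R)/(8K)$. Averaging over $Q\sim\pi$ gives $\sum_Rp_R\omega_R\le\omega(\mcl R)/(8K)$.
\end{proof}

\begin{lemma}\label{lem:termination}
In some round, $\mcl E\le10\Delta+c\eps$.
\end{lemma}

\begin{proof}
Suppose not. By Lemma~\ref{lem:blame}, each round multiplies $\prod_{R\in S^*}\omega_R$ by at least $1+\sum_{R\in S^*}p_R\ge3/2$. Using $|S^*|\le K$ and Claim~\ref{claim:light}, after $\tau$ rounds we have
\[
(3/2)^\tau\le\prod_{R\in S^*}\omega_R\le\omega(\mcl R)^K\le|\mcl R|^Ke^{\tau/8}\,.
\]
Since $\ln(3/2)-1/8>1/4$, this gives $\tau<4K\ln|\mcl R|$, a contradiction.
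\end{proof}

\subsection{Finishing the Proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:round}]
Write $\OPT$ for $\OPT_k(f)$ in the general case and for $\OPT_{k,\kappa}(f)$ in the round case. Choose $\mcl M$ in the corresponding class with $\delta\le2\OPT+\eps$. With probability at least $0.9$, the conclusions of Lemma~\ref{lem:candidates} and Claim~\ref{claim:samples} both hold. By Lemmas~\ref{lem:certificate} and~\ref{lem:termination}, the returned function satisfies $\norm{h-\mcl M^*}_1\le22\Delta+O(\eps)$. Therefore
\[
\norm{h-f}_1\le23\delta+O(\eps)\,.
\]

Subdivide the cells of its partition into $O(r^s)$ simplices. On each simplex, $h$ has at most $J$ terms, and we apply Lemma~\ref{lem:simplex} to each term. The sum of the results is a nonnegative combination $g$ of
\[
O\big(r^sJ\log^{2d+2}(1/\eps)\big)=\wt O(K^s)
\]
Gaussians, and $\norm{g-h}_1\le O(\eps)\int h=O(\eps)$. Let $\wt{\mcl M}=g/\norm g_1$, or let $\wt{\mcl M}$ be any Gaussian if $g=0$. Then $\norm{\wt{\mcl M}-g}_1=\big|1-\norm g_1\big|\le\norm{g-f}_1$. Hence
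\[
d_{\TV}(\wt{\mcl M},f)\le\norm{g-f}_1\le23\delta+O(\eps)\le46\,\OPT+O(\eps)\,.
\]
The number of samples is $O((k/\eps)\log2k+mL/\eps^2)=\wt O(K^s/\eps^2)$. Finally, $K^s=\wt O(k^d)$ in the general case and $K^s=\wt O(\kappa^dk)$ in the round case. The running time is checked below.
\end{proof}

\subsection{Implementation of Computations}\label{sec:implementation}

The samples are real vectors of unbounded scale, so we charge unit cost for arithmetic, comparisons, exponentials, logarithms and integer parts. For Theorem~\ref{thm:round} we also use the usual primitive for compressed quadtrees, which returns the smallest dyadic cube containing two given ones \cite{HP}.

The sets $\mcl R$, $V$ and $\mcl G$ and the number of rounds are all bounded by $e^{O(L)}$. In fixed dimension, arrangements, maximum-volume simplices, containment and splitting can be computed by enumeration in polynomial time. The condition $\sum_Qy_Q1_Q\le1$ needs one constraint for each face of the arrangement generated by the facets of the tiles. So the test step is a linear program of polynomial size. The integral of a flat function over a tile can be computed to any inverse polynomial relative accuracy by integrating its Taylor polynomial.

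Both linear programs can be solved with rounded rational data. In Lemma~\ref{lem:fit}, take $h_C=0$ if $\mu(C^\circ)=0$. Otherwise scale each generator so that $\norm{e^q}_C=1$, scale $\mu$ so that $\mu(C^\circ)=1$, and round all tile masses to multiples of $\eps/J$. In the original scaling, this changes the objective at any $h$ by $O(\eps)(\norm h_C+\mu(C^\circ))$, which both conclusions of the lemma can absorb. In the test step, rounding the values $|h(Q)-\mu(Q)|$ to multiples of $\eps/m$ changes every sum over a packing by at most $\eps$. This affects only the $O(\eps)$ terms in Lemmas~\ref{lem:certificate} and~\ref{lem:blame}. The total running time is thus $e^{O(L)}$, which is $\poly(k/\eps)$ in the general case and $\poly(\kappa k/\eps)$ in the round case.

\end{document}
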